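# Beating the √n Barrier in Stochastic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Haskell and Feng showed that eight formulations of stochastic matrix factorization (SMF) reach an $\epsilon$-stationary dictionary with $O(n^{2/3}/\epsilon)$ samples. Later methods need $O(\min\{n,1/\epsilon\}^{1/2}/\epsilon)$ samples, and the factor $\sqrt n$ is optimal for general smooth finite sums. We show that it is not optimal for SMF. For all eight formulations, every dataset in $\mathbb R^d$ and any $\delta>0$, we obtain the complexity $O(\min\{n,1/\epsilon\}^{1/2-1/(2d)+\delta}/\epsilon)$. For independent data with bounded densities, a second algorithm needs only $O(n\epsilon^{-1/2-\delta}+\epsilon^{-1}\log n)$ samples with high probability, provided that the groups of any group penalty are disjoint. The exponents in this second bound do not depend on the dimension.

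## 1 Introduction

Matrix factorization approximates samples $y_1,\dots,y_n\in\mathbb R^d$ by combinations of the columns of a dictionary $W\in\mathbb R^{d\times k}$. Every use of a sample requires solving a regularized regression problem, so the number of such solves, called the *sample complexity*, governs the cost. Zhao, Haskell and Feng [1] applied variance reduction to a framework containing eight SMF formulations. They proved that $O(n^{2/3}/\epsilon)$ samples bring the expected squared gradient mapping below $\epsilon$.

Their rate analysis uses only the smoothness of the losses. Under that hypothesis, recursive and nested estimators [2, 3, 4] and their proximal versions [5, 6] achieve $O(\min\{n,1/\epsilon\}^{1/2}/\epsilon)$. Peng, Tang and Jia [7] proved a matching lower bound $\Omega(n+\sqrt n/\epsilon)$ for individually smooth sums in unrestricted dimension. The corresponding online bound is $\Omega(\epsilon^{-3/2})$ [8]. To go further, one has to use more than smoothness.

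**Main Contributions.** We exploit the way in which an SMF gradient depends on the data sample.

- Under the assumptions of [1], we replace $\sqrt n$ by $\sqrt\chi$, up to logarithms (Theorem 1). Here $\chi\le4n$ measures how gradient differences vary along the list of samples. For semialgebraic regularizers, one reordering of the data gives $\chi=O(n^{1-1/d+\delta})$.
- We give a deterministic method that summarizes samples with locally stable active sets by polynomials (Theorem 2). On random data, the factor $n$ then multiplies roughly the length of the trajectory, $O(\epsilon^{-1/2})$, instead of the number of iterations, $O(\epsilon^{-1})$.

| Result | Sample complexity | Data |
|---|---|---|
| [1] | $n^{2/3}/\epsilon$ | arbitrary |
| [5, 6] | $\min\{n,1/\epsilon\}^{1/2}/\epsilon$ | arbitrary |
| **Corollary 1** | $\min\{n,1/\epsilon\}^{1/2-1/(2d)+\delta}/\epsilon$ | arbitrary |
| **Corollary 2** | $n\epsilon^{-1/2-\delta}+\epsilon^{-1}\log n$ | independent, bounded densities |

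The model and the dimensions $d,k$ are fixed in this table. Our bounds also hold for the arithmetic cost, up to a logarithm in Corollary 2. For example, at $n=\epsilon^{-1/2}$, Corollary 2 lowers $\epsilon^{-5/4}$ to $\epsilon^{-1-\delta}$.

**Related works.** Our first algorithm nests reference points as in Zhou, Xu and Gu [3] and uses stratified mini-batches, as Zhao and Zhang did for SGD [9]. Orderings with few crossings come from Chazelle and Welzl [10]. The exponent $1/2-1/(2d)$ appears in the discrepancy bounds derived from them [11]. We construct such orderings with the partition theorem of Matoušek and Patáková [12].

Taylor models of gradients were used in [13, 14], and higher-order finite-sum complexity is studied in [15]. Those analyses require Lipschitz higher derivatives, whereas SMF Hessians jump when an active set changes. Our treatment of the jumps borrows ideas from safe screening [16] and kinetic data structures [17]. The bounded-density assumption goes back to Mairal et al. [18].

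In fixed dimension, the grid search of Vavasis [19] lowers the exponent of $1/\epsilon$ by about $2/(dk)$. It uses full passes, so it competes with the bounds above only when $1/\epsilon\ge n^{\Omega(dk)}$.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $[n]$ for $\{1,\dots,n\}$, $w_j$ for column $j$ of $W$, and $\delta_{\mathcal X}$ for the indicator function of $\mathcal X$. Throughout, $n\ge2$ and $0<\epsilon\le1/2$. Labels starting with "S" refer to the supplemental material.

## 2 Problem Formulation

The loss of a sample $y$ is

$$\ell(y,W)=\min_{h\in\mathcal H,\;r\in\mathcal R}\ \tfrac12\|y-Wh-r\|^2+\varphi(h)+\phi(r),\tag{1}$$

where $h$ is the coefficient vector and $r$ is the outlier vector. The problem studied in [1] is

$$\min_{W\in\mathcal C}\ f(W)=g(W)+\psi(W),\qquad g(W)=\frac1n\sum_{i=1}^n\ell(y_i,W).\tag{2}$$

Put $\bar\varphi=\varphi+\delta_{\mathcal H}$, $\bar\phi=\phi+\delta_{\mathcal R}$ and $\bar\psi=\psi+\delta_{\mathcal C}$. Whenever (1) has a unique minimizer $(h,r)$, define

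$$u=y-Wh,\qquad e=u-r,\qquad z=W^Te,\qquad G(y,W)=-eh^T.$$

The eight formulations of [1] are listed below. The last two columns are explained in Section 3.

| Formulation | $\bar\varphi(h)$ | $\bar\phi(r)$ | $\Sigma_P$ | $\Sigma_Q$ |
|---|---|---|---|---|
| (P1) ODL | $\lambda\lVert h\rVert_1+\frac\nu2\lVert h\rVert^2$ | $\delta_{\{0\}}$ | $z_j=\pm\lambda$ | $\emptyset$ |
| (P2) OSSL | $\sum_A\lambda_A\lVert h_A\rVert+\frac\nu2\lVert h\rVert^2$ | $\delta_{\{0\}}$ | $\lVert z_A\rVert=\lambda_A$ | $\emptyset$ |
| (P3) ONMF, (P4) SSODL | $\frac\lambda2\lVert h\rVert^2+\delta_{\mathbb R_+^k}$ | $\delta_{\{0\}}$ | $z_j=0$ | $\emptyset$ |
| (P5) ORPCA, (P7) OLRR | $\frac\lambda2\lVert h\rVert^2$ | $\lambda'\lVert r\rVert_1$ | $\emptyset$ | $u_l=\pm\lambda'$ |
| (P6) OMRMD | $\delta_{\{\lVert h\rVert\le1\}}+\frac\nu2\lVert h\rVert^2$ | $\lambda'\lVert r\rVert_1+\frac\nu2\lVert r\rVert^2$ | $\lVert z\rVert=\nu$ | $u_l=\pm\lambda'$ |
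| (P8) ORNMF | $\delta_{[0,a]^k}+\frac\nu2\lVert h\rVert^2$ | $\lambda'\lVert r\rVert_1+\delta_{[-a',a']^d}+\frac\nu2\lVert r\rVert^2$ | $z_j\in\{0,\nu a\}$ | $\pm u_l\in\{\lambda',\lambda'+(1+\nu)a'\}$ |

All parameters are positive. In (P3) and (P4), the columns of $W$ lie in the unit simplex. In (P8), they are nonnegative with norm at most one, and $\psi=0$.

The terms with weight $\nu$ are Tikhonov terms, which [1] proposes as the way to meet (A4) below. An unbounded $\mathcal C$ is intersected with a ball to meet (A5).

## 3 Algorithms

**Assumptions.** As in [1], we assume the following.

- **(A1)** The functions $\psi,\varphi,\phi$ are nonnegative, closed, proper and convex, with efficient proximal maps.
- **(A2)** The sets $\mathcal C,\mathcal H,\mathcal R$ are closed and convex, with efficient projections.

We use exact real arithmetic. Following [1], we charge $O(dk)$ operations for a solve of (1) or a proximal step. Both algorithms start at $W_0\in\operatorname{dom}\bar\psi$ and iterate

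$$W_{t+1}=\operatorname{prox}_{\eta\bar\psi}(W_t-\eta V_t),\qquad\eta=1/(2L),\tag{3}$$

where $L$ is given by Lemma 1. They differ in how they form $V_t$.

**Description of the first algorithm.** A *stratified batch of size $N$* consists of the indices $i_c=\lceil nx_c\rceil$, $c\in[N]$, where the $x_c$ are independent and uniform on $((c-1)/N,\,c/N]$. Let $a(t)$ be the largest power of two dividing $t$, and let $t^-=t-a(t)$.

> **Algorithm 1: SMF via ordered variance reduction**
>
> **Input:** positive integers $b,T$. Set $J=\lceil\log_2n\rceil$ and $m=2^J$.
>
> For $t=0,\dots,T-1$:
> 1. If $m$ divides $t$, set $V_t=\frac1n\sum_iG(y_i,W_t)$.
> 2. Otherwise, draw a fresh stratified batch of size $N=b\,a(t)$ and set
> $$V_t=V_{t^-}+\frac1N\sum_{c=1}^N\big[G(y_{i_c},W_t)-G(y_{i_c},W_{t^-})\big].$$
> 3. Apply (3).
>
> **Output:** $W_{\rm final}$, drawn uniformly from $W_1,\dots,W_T$.

Besides the order of the samples, the algorithm stores $O(\log n)$ matrices.

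**Description of the second algorithm.** Let $P=\nabla\bar\varphi^*$ and $Q=\mathrm{Id}-\operatorname{prox}_{\bar\phi}$, where $*$ denotes conjugation. Call the model *piecewise smooth* if the following hold.

- The function $\bar\varphi$ is $\mu$-strongly convex for some $\mu\in(0,1]$.
- The maps $P,Q$ are $C^\infty$ outside closed sets $\Sigma_P,\Sigma_Q$. Each of their derivatives is bounded on bounded subsets of the respective complement.
- These derivatives, and the distances to $\Sigma_P,\Sigma_Q$, are computable in polynomial time.

All eight formulations are piecewise smooth, with the sets shown in the table, provided the groups in (P2) are disjoint. Indeed, $P(z)_A=(1-\lambda_A/\|z_A\|)_+z_A/\nu$ in (P2), and $P(z)=z/\max\{\nu,\|z\|\}$ in (P6). Every other map is coordinatewise and piecewise affine.

Let $B\ge1$ bound $\|y\|,\|W\|,\|h\|,\|e\|$ over the compact set $\mathcal Y\times\mathcal C$ of Section 4, and put $K=3B^2/\mu$. Define the *margin*

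$$\operatorname{mar}(y,W)=K^{-1}\min\{\operatorname{dist}(z,\Sigma_P),\operatorname{dist}(u,\Sigma_Q)\},$$

with $\operatorname{dist}(\cdot,\emptyset)=\infty$. Fix an integer $q\ge1$. When the margin is positive, let $\mathcal T_{y,W}$ be the Taylor polynomial of $G(y,\cdot)$ at $W$ of degree $q-1$. Lemma 3 provides its remainder constant $M$.

> **Algorithm 2: SMF via lazy Taylor models**
>
> Set $\rho=\sqrt\epsilon/(4L)$, $R_0=(\sqrt\epsilon/(4M))^{1/q}$, $R_j=2^{-j}R_0$ and $U_{-1}=[n]$. Let $\bar J\ge0$ be the least integer with $R_{\bar J}\le\rho$.
>
> For $t=0,1,\dots$:
> 1. Let $j_0$ be the least $j\le\bar J$ with $\|W_t-Z_j\|>R_j$. At $t=0$, take $j_0=0$.
> 2. If $j_0$ exists, rebuild levels $j=j_0,\dots,\bar J$ in this order:
> $$Z_j=W_t,\quad U_j=\{i\in U_{j-1}:\operatorname{mar}(y_i,Z_j)\le R_j\},\quad \Pi_j=\sum_{i\in U_{j-1}\setminus U_j}\mathcal T_{y_i,Z_j}.$$
> 3. Set $V_t=\frac1n\big[\sum_{j=0}^{\bar J}\Pi_j(W_t)+\sum_{i\in U_{\bar J}}G(y_i,W_t)\big]$ and apply (3).
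> 4. If $\|W_{t+1}-W_t\|\le\rho$, stop and output $W_{\rm final}=W_{t+1}$.

Each $\Pi_j$ is stored through its coefficients, so evaluating it requires no samples.

## 4 Convergence Analysis

**Additional assumptions.** The remaining assumptions are also those of [1].

- **(A3)** The data lie in a compact set $\mathcal Y$.
- **(A4)** The objective in (1) is strongly convex in $(h,r)$, uniformly over $\mathcal Y\times\mathcal C$.
- **(A5)** The set $\mathcal C$ is compact. Either $\mathcal H$ is compact or $\varphi$ is coercive, and likewise for $\mathcal R$ and $\phi$.

We assume (A1)–(A5) from now on.

### 4.1 Key Lemmas and Main Results

**Definitions.** Let $\Delta_f=f(W_0)-\min_{\mathcal C}f$. The model is *semialgebraic* if $\bar\varphi$ and $\bar\phi$ have semialgebraic epigraphs. This holds for (P1)–(P8), even with overlapping groups.

For $W,W'\in\mathcal C$, write $F_i=G(y_i,W)-G(y_i,W')$. The *variation* $\chi$ of the list $y_1,\dots,y_n$ is the least nonnegative number such that

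$$\sum_{c=1}^p\|F_{i_c}-F_{i_{c-1}}\|^2\le\chi L^2\|W-W'\|^2\tag{4}$$

for all $W,W'\in\mathcal C$ and all $i_0\le\dots\le i_p$. Lemma 1 gives $\chi\le4n$.

The data satisfy the *$(\theta,\omega)$-margin condition* if

$$\#\{i:\operatorname{mar}(y_i,W)\le R\}\le\theta nR+\omega\quad\text{for all }W\in\mathcal C,\ R>0.\tag{5}$$

**Lemma 1** (Smoothness; [1, Lemma 1]). *On $\mathcal Y\times\mathcal C$, we have $\nabla_W\ell=G$, and $G$ is continuous. There is $L>0$ such that $G(y,\cdot)$ is $L$-Lipschitz on $\mathcal C$ for every $y\in\mathcal Y$.*

**Lemma 2** (Ordering the data). *Fix a semialgebraic model and $\delta>0$. Any $n$ samples in $\mathcal Y$ can be reordered in expected time $O(n\log n)$ so that $\chi=O(n^{1-1/d+\delta})$. The constants do not depend on the samples.*

**Lemma 3** (Local expansions). *Fix a piecewise smooth model and $q\ge1$. There is $M\ge1$ such that the following hold for all $y\in\mathcal Y$ and $W,W'\in\mathcal C$.*

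1. *We have $\operatorname{mar}(y,W')\ge\operatorname{mar}(y,W)-\|W'-W\|$.*
2. *If $\|W'-W\|<\operatorname{mar}(y,W)$, then $\|G(y,W')-\mathcal T_{y,W}(W')\|\le M\|W'-W\|^q$.*

*Computing $\mathcal T_{y,W}$ takes one solve of (1) and $(dk)^{O(q)}$ operations. If $P,Q$ are piecewise affine, then $M$ is polynomial in $B$ and $1/\mu$.*

For (P8), we run Algorithm 2 on $\mathcal C'=\{W\in\mathcal C:\mathbf 1^Tw_j\ge1/2\text{ for all }j\}$, starting in that set. The proof of Corollary 2 transfers the guarantee back to $\mathcal C$.

**Lemma 4** (Margins of random data). *Consider (P1)–(P8), with disjoint groups in (P2) and with $\mathcal C'$ in (P8). Let the $y_i$ be independent, with densities on $\mathcal Y$ bounded by a common constant. There is a constant $\theta\ge1$ such that, for every $\beta\in(0,1)$, condition (5) holds with probability at least $1-\beta$ for*

$$\omega=O\big(dk\log(B\theta n)+\log(1/\beta)\big).$$

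*Suppose also that the formulation is neither (P2) nor (P6), and that each $y_i$ is uniform on some ball of radius $\sigma$. Then $\theta$ is polynomial in $d,k,B,1/\mu,1/\sigma$ and the reciprocals of the nonzero thresholds in the table.*

**Measuring convergence rate.** We use

$$\mathcal S(W)=\operatorname{dist}\big(0,\nabla g(W)+\partial\bar\psi(W)\big).$$

The measure in [1] is the gradient mapping $\Gamma_\eta(W)=\eta^{-1}[W-\operatorname{prox}_{\eta\bar\psi}(W-\eta\nabla g(W))]$. If $\xi\in\partial\bar\psi(W)$, then $W=\operatorname{prox}_{\eta\bar\psi}(W+\eta\xi)$. Nonexpansiveness therefore gives $\|\Gamma_\eta(W)\|\le\mathcal S(W)$ for every $\eta>0$. Thus our guarantees imply $\epsilon$-stationarity in the sense of [1].

**Theorem 1.** *If $2b^2\ge\chi J$, then Algorithm 1 uses at most $n+(1+2bJ)T$ samples and*

$$\mathbb E\big[\mathcal S(W_{\rm final})^2\big]\le\frac{32L\Delta_f}{T}.$$

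**Theorem 2.** *Suppose that the model is piecewise smooth and that (5) holds. Then Algorithm 2 stops within $1+32L\Delta_f/\epsilon$ iterations, and $\mathcal S(W_{\rm final})^2\le\epsilon$. Its sample complexity is*

$$O\Big(n\,\epsilon^{-\frac12-\frac1{2q}}+\frac{\theta n\log(1/\epsilon)}{\sqrt\epsilon}+\frac\omega\epsilon\Big),$$

*where the constant depends only on $L$, $M$ and $\Delta_f$.*

**Corollary 1** (Arbitrary data). *Fix a semialgebraic model and $\gamma>\frac12-\frac1{2d}$. For every dataset in $\mathcal Y$, one can find $W_{\rm final}$ with $\mathbb E[\mathcal S(W_{\rm final})^2]\le\epsilon$ using*

$$O\big(\min\{n,1/\epsilon\}^{\gamma}/\epsilon\big)$$

*samples and expected arithmetic operations. The constant is independent of $n$, $\epsilon$ and the data.*

**Corollary 2** (Random data). *In the setting of Lemma 4, fix $\delta>0$. With probability at least $1-\beta$ over the data, Algorithm 2 finds $W_{\rm final}$ with $\mathcal S(W_{\rm final})^2\le\epsilon$ for the original problem (2), using*

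$$O\big(n\epsilon^{-1/2-\delta}+\epsilon^{-1}\log(n/\beta)\big)$$

*samples. The arithmetic cost exceeds this bound by a factor of at most $(dk)^{O(\lceil1/\delta\rceil)}\log(1/\epsilon)$.*

**Remark 1.** The gain in Corollary 1 shrinks as $d$ grows, and its constant may grow rapidly with $d$ and $k$. Corollary 2 has dimension-free exponents. For the six piecewise affine formulations and arbitrary data perturbed uniformly within radius $\sigma$, its constant is also polynomial in $d$, $k$, $1/\sigma$ and the model constants. Like Theorem 1 of [1], our results assume exact solves of (1). We do not claim that either bound is optimal.

### 4.2 Proof Sketches

Complete proofs of the theorems and of Lemmas 2–4 are in the supplemental material. The corollaries are proved in full here.

**Proof Sketch of Theorem 1.** By (4), the variance of a stratified gradient difference decays with the square of the batch size. A difference spanning $a$ iterations thus needs about $a\sqrt\chi$ samples. Such differences are computed once every $2a$ iterations, so each dyadic scale costs about $\sqrt\chi$ samples per iteration.

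**Proof Sketch of Theorem 2.** The trajectory has length $O(\epsilon^{-1/2})$, so level $j$ is rebuilt $O(\epsilon^{-1/2}/R_j)$ times. For $j\ge1$, each rebuild touches $O(\theta nR_j+\omega)$ samples. The radius cancels in the term that contains $n$.

**Proof of Corollary 1.** Since $f\ge0$, we have $\Delta_f\le\psi(W_0)+\sup_{y\in\mathcal Y}\ell(y,W_0)$, which is finite and independent of the data. Choose $\gamma'$ with $\frac12-\frac1{2d}<\gamma'<\gamma$. By Lemma 2 and Theorem 1, a dataset of size $N$ can be handled at cost

$$O(N\log N+N^{\gamma'}/\epsilon).\tag{6}$$

Taking $N=n$ proves the claim when $n\le1/\epsilon$.

Otherwise, draw $N=\lceil c\,\epsilon^{-1}\log(1/\epsilon)\rceil$ samples independently and uniformly, and let $\hat g$ be their average loss. The map $G$ is bounded, and $\mathcal C$ has a $(1/N)$-net of size $N^{O(dk)}$. Apply Hoeffding's inequality to every entry at every net point, take a union bound, and integrate the tail. Together with the Lipschitz bound, this gives

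$$\mathbb E\sup_{W\in\mathcal C}\|\nabla\hat g(W)-\nabla g(W)\|^2=O(N^{-1}\log N).$$

For a large enough constant $c$, this is at most $\epsilon/4$. Solve the subsampled problem, whose stationarity measure we call $\hat{\mathcal S}$, to accuracy $\epsilon/4$. Since $\mathcal S^2\le2\hat{\mathcal S}^2+2\|\nabla\hat g-\nabla g\|^2$, the output has the required accuracy. By (6), the cost is $O(\epsilon^{-1-\gamma})$. ∎

**Proof of Corollary 2.** Combine Lemma 4 with Theorem 2 for $q=\lceil1/(2\delta)\rceil$. Each solve is accompanied by $(dk)^{O(q)}$ operations, and each iteration evaluates $\bar J+1=O(\log(1/\epsilon))$ polynomials. This gives both cost bounds.

It remains to pass from $\mathcal C'$ to $\mathcal C$ in (P8). To project a column for $\mathcal C'$, first project it for $\mathcal C$. If the resulting sum is below $1/2$, project instead onto $\{w\ge0:\mathbf 1^Tw=1/2\}$. Hence (A2) holds for $\mathcal C'$.

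Let $\xi\in\nabla g(W)+\partial\delta_{\mathcal C'}(W)$. On columns where the added constraint is inactive, the two normal cones agree. If it is active on column $j$, then $\|w_j\|\le1/2$, so the norm constraint is inactive and

$$\xi_j=\nabla_{w_j}g(W)+v_j-\alpha_j\mathbf 1.$$

Here $\alpha_j\ge0$, and $v_j$ is normal to the orthant at $w_j$, so $\langle v_j,w_j\rangle=0$.

In (P8), $h_j$ is the projection of $z_j/\nu$ onto $[0,a]$. Hence $\langle\nabla_{w_j}\ell,w_j\rangle=-h_jz_j\le0$. It follows that $\langle\xi_j,w_j\rangle\le-\alpha_j/2$, and so $\alpha_j\le\|\xi_j\|$. Removing the terms $-\alpha_j\mathbf 1$ yields an element of $\nabla g(W)+\partial\delta_{\mathcal C}(W)$ of norm at most $(1+\sqrt d)\|\xi\|$. It therefore suffices to run the algorithm with accuracy $\epsilon/(1+\sqrt d)^2$. ∎

---

# Supplemental Material

Throughout, $D_t=W_{t+1}-W_t$ and $E_t=V_t-\nabla g(W_t)$.

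## S-1 Proof of Theorem 1

**One batch.** Fix $W,W'\in\mathcal C$ and draw a stratified batch $(i_c)$ of size $N$. Then

$$\mathbb E\,\frac1N\sum_cF_{i_c}=\int_0^1F_{\lceil nx\rceil}\,dx=\frac1n\sum_iF_i.$$

Let $(i'_c)$ be an independent copy. Sorting each pair $\{i_c,i'_c\}$ and concatenating the pairs gives a nondecreasing sequence. By independence and (4),

$$\mathbb E\Big\|\frac1N\sum_cF_{i_c}-\frac1n\sum_iF_i\Big\|^2=\frac1{2N^2}\,\mathbb E\sum_c\|F_{i_c}-F_{i'_c}\|^2\le\frac{\chi L^2\|W-W'\|^2}{2N^2}.\tag{S-1}$$

**Accumulated error.** For $\tau$ not divisible by $m$, let $X_\tau$ be the sampling error of the batch drawn at time $\tau$. It has mean zero given the past. By (S-1) and the Cauchy–Schwarz inequality,

$$\mathbb E\|X_\tau\|^2\le\frac{\chi L^2}{2b^2a(\tau)}\sum_{s=\tau^-}^{\tau-1}\mathbb E\|D_s\|^2.$$

The error $E_t$ is the sum of the $X_\tau$ over the chain $t,t^-,(t^-)^-,\dots$, stopped just before it reaches a multiple of $m$. These terms are martingale differences, so their second moments add.

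Each link of the chain clears the lowest nonzero binary digit. Hence $\tau$ can belong to the chain of $t$ only if $\tau\le t<\tau+a(\tau)$. Moreover, $a(\tau)$ takes at most $J$ values, and for each value the intervals $[\tau^-,\tau)$ are disjoint. With $A=\sum_{t<T}\mathbb E\|D_t\|^2$, we obtain

$$\sum_{t<T}\mathbb E\|E_t\|^2\le\sum_\tau a(\tau)\,\mathbb E\|X_\tau\|^2\le\frac{\chi JL^2}{2b^2}A\le L^2A.\tag{S-2}$$

**Descent.** Lemma S-1 and Young's inequality give

$$f(W_{t+1})\le f(W_t)+\frac{\|E_t\|^2}{2L}-L\|D_t\|^2.$$

Summing and using (S-2) yields $A\le2\Delta_f/L$. Lemma S-1 also gives $\mathcal S(W_{t+1})^2\le12L^2\|D_t\|^2+4\|E_t\|^2$. Therefore

$$\sum_{t<T}\mathbb E\,\mathcal S(W_{t+1})^2\le16L^2A\le32L\Delta_f.$$

**Cost.** The full passes use $n\lceil T/m\rceil\le n+T$ samples. Each of the $J$ possible values $a$ of $a(t)$ occurs at most $T/a$ times, and each occurrence costs $2ba$ solves. ∎

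## S-2 Proof of Theorem 2

**Accuracy.** After step 2 of any iteration, the sets $U_j$ are nested and $\|W_t-Z_j\|\le R_j$ for all $j$. Each index lies either in $U_{\bar J}$ or in exactly one set $U_{j-1}\setminus U_j$. In the first case, its gradient is computed exactly. In the second, $\operatorname{mar}(y_i,Z_j)>R_j$, so Lemma 3 bounds its error by $MR_j^q$. Thus

$$\|E_t\|\le MR_0^q=L\rho.$$

At termination, Lemma S-1 gives $\mathcal S(W_{\rm final})\le4L\rho=\sqrt\epsilon$.

**Length of the trajectory.** At a nonterminal iteration, $\|D_t\|>\rho$, so $\|E_t\|\le L\|D_t\|$. By Lemma S-1,

$$f(W_t)-f(W_{t+1})\ge\tfrac L2\|D_t\|^2\ge\tfrac{L\rho}2\|D_t\|.$$

The nonterminal steps therefore have total length at most

$$\Lambda:=\frac{2\Delta_f}{L\rho}=\frac{8\Delta_f}{\sqrt\epsilon}.$$

There are at most $\Lambda/\rho=32L\Delta_f/\epsilon$ of them.

**Cost.** If $j_0=j$ at a time $t>0$, the iterates have traveled more than $R_j$ since level $j$ was last rebuilt. For fixed $j$, these stretches are disjoint, so this happens at most $\Lambda/R_j$ times. Level $j$ is rebuilt only when $j_0\le j$. The number of its rebuilds is thus at most

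$$1+\sum_{j'\le j}\Lambda/R_{j'}\le1+2\Lambda/R_j.$$

Each rebuild takes $|U_{j-1}|$ solves, and (5) gives $|U_j|\le\theta nR_j+\omega$. Including step 3, the total number of solves is at most

$$n\Big(1+\frac\Lambda{R_0}\Big)+\sum_{j=1}^{\bar J}\Big(1+\frac{2\Lambda}{R_j}\Big)(2\theta nR_j+\omega)+\Big(1+\frac\Lambda\rho\Big)(\theta n\rho+\omega).$$

We have $\sum_{j\ge1}R_j\le R_0\le1$. Minimality of $\bar J$ gives $\sum_{j=1}^{\bar J}1/R_j\le4/\rho$. The total is therefore at most

$$n(1+\Lambda/R_0)+\theta n\big(2+\rho+(4\bar J+1)\Lambda\big)+\omega\big(\bar J+1+9\Lambda/\rho\big).$$

Substituting $\Lambda$, $R_0$, $\rho$ and $\bar J=O(\log(1/\epsilon))$ completes the proof. ∎

## S-3 Proof of Lemma 2

**Level sets have bounded complexity.** Let $\Omega$ be the set of pairs $(y,W)$ for which (1) has a unique minimizer. It contains $\mathcal Y\times\mathcal C$. By the Tarski–Seidenberg theorem, $\Omega$ and the map $G$ on $\Omega$ are semialgebraic. For each entry $(l,j)$, so is

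$$\{(y,W,W',\tau):(y,W),(y,W')\in\Omega,\ G_{lj}(y,W)-G_{lj}(y,W')>\tau\}.$$

Hence there are constants $s_0,D_0$, depending only on the model, with the following property. For any fixed $l,j,W,W',\tau$, membership of $y$ in this set is determined by the signs of at most $s_0$ polynomials in $y$ of degree at most $D_0$.

**An ordering with few sign changes.** Put $\alpha=1-1/d+\delta$. We order the samples so that the sign of every polynomial of degree at most $D_0$ changes $O(n^\alpha)$ times along the list. Here signs take values in $\{-1,0,1\}$.

Equal samples can be found by sorting and placed next to each other, so assume the samples are distinct. For $d=1$, sorted order suffices.

For $d\ge2$, let $c$ be the constant of Lemma S-2, and fix $v\ge2$ with $dc\,v^{-\delta}\le1/2$. Order any set of at most $v$ points arbitrarily. Partition any larger set by Lemma S-2, order each part recursively, concatenate the parts, and append the exceptional points. The recursion has depth $O(\log n)$, so the expected time is $O(n\log n)$.

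Let $A_0\ge v$ be a constant bounding the number of parts plus the number of exceptional points. We show by induction that a list of $N$ points has at most $2A_0N^\alpha$ sign changes. This is clear for $N\le v$.

In the inductive step, at most $A_0$ consecutive pairs fail to lie in a common part. A polynomial has constant sign on a connected set that its zero set does not cross. Applying the induction hypothesis to the crossed parts bounds the number of changes by

$$A_0+\sum_{i=1}^dc\,v_i^{1-1/d}\cdot2A_0(N/v_i)^\alpha\le A_0+A_0N^\alpha\le2A_0N^\alpha.$$

**From sign changes to variation.** Fix $W,W'\in\mathcal C$ and put $H=L\|W-W'\|$. Let $x_i$ be a fixed entry of $F_i$, so that $|x_i|\le H$. For every $\tau$, the indicator of $x_i>\tau$ changes at most $X=2s_0A_0n^\alpha$ times along the list. Consequently,

$$\sum_i|x_{i+1}-x_i|=\int_{-H}^H\sum_i\big|\mathbf 1_{x_{i+1}>\tau}-\mathbf 1_{x_i>\tau}\big|\,d\tau\le2HX.$$

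For $i_0\le\dots\le i_p$, it follows that

$$\sum_c(x_{i_c}-x_{i_{c-1}})^2\le2H\sum_i|x_{i+1}-x_i|\le4H^2X.$$

Summing over the $dk$ entries gives $\chi\le4dkX$. ∎

## S-4 Proof of Lemma 3

Since $\bar\varphi$ is strongly convex, (1) has a unique minimizer for every $(y,W)$. It is characterized by

$$z\in\partial\bar\varphi(h),\quad e\in\partial\bar\phi(r),\qquad\text{or equivalently}\qquad h=P(z),\quad e=Q(u).\tag{S-3}$$

**Part 1.** Fix $y$. Mark quantities at $W'$ with a prime, and write $\Delta h=h-h'$, and similarly for the other variables. Then

$$\Delta u=-W\Delta h-\Delta W\,h',\qquad\Delta z=W^T\Delta e+\Delta W^Te'.$$

Monotonicity in (S-3) gives $\langle\Delta e,\Delta u\rangle\ge\|\Delta e\|^2$ and $\langle\Delta h,\Delta z\rangle\ge\mu\|\Delta h\|^2$. When we add these inequalities, the terms $\langle\Delta e,W\Delta h\rangle$ cancel, leaving

$$\|\Delta e\|^2+\mu\|\Delta h\|^2\le B\|\Delta W\|\,(\|\Delta e\|+\|\Delta h\|).$$

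Since $\mu\le1$, this implies $\|\Delta e\|+\|\Delta h\|\le2B\|\Delta W\|/\mu$. Hence both $\|\Delta u\|$ and $\|\Delta z\|$ are at most $K\|\Delta W\|$, which proves Part 1.

**Part 2.** By (S-3), $h$ is the unique zero of

$$\Phi(h,W)=h-P\big(W^TQ(y-Wh)\big).$$

If the margin is positive, $\Phi$ is $C^\infty$ near $(h,W)$, and

$$\partial_h\Phi=I+XY,\qquad X=P'(z),\quad Y=W^TQ'(u)W.$$

The maps $P$ and $Q$ are gradients of convex functions, with Lipschitz constants $1/\mu$ and $1$. Thus $X$ and $Y$ are symmetric positive semidefinite, with operator norms at most $1/\mu$ and $B^2$. The identity

$$(I+XY)^{-1}=I-X^{1/2}\big(I+X^{1/2}YX^{1/2}\big)^{-1}X^{1/2}Y$$

shows that $\partial_h\Phi$ has an inverse of operator norm at most $1+B^2/\mu$. By the implicit function theorem, $h$ is $C^\infty$ near $W$. So is $G=-Q(y-Wh)h^T$.

Differentiate $\Phi(h(W),W)=0$ exactly $j$ times. This expresses $(\partial_h\Phi)\,\mathrm D^jh$ through derivatives of $\Phi$ of order at most $j$ and derivatives of $h$ of order below $j$. The derivatives of $\Phi$ are bounded by polynomials in $B$ and the derivative bounds of $P,Q$ on the ball of radius $2B^2$.

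By induction, $\mathrm D_W^qG$ has multilinear operator norm at most some $M\ge1$ at every point of $\mathcal Y\times\mathcal C$ with positive margin. If $P,Q$ are piecewise affine, their higher derivatives vanish there, so $M$ is polynomial in $B$ and $1/\mu$. The same recursion computes the Taylor coefficients in $(dk)^{O(q)}$ operations.

Finally, suppose $\|W'-W\|<\operatorname{mar}(y,W)$. The segment from $W$ to $W'$ lies in $\mathcal C$, and its points have positive margin by Part 1. Taylor's theorem on this segment gives the claim. ∎

## S-5 Proof of Lemma 4

We first find $\theta_0\ge1$ such that

$$\Pr\{\operatorname{mar}(y_i,W)\le R\}\le\theta_0R\quad\text{for all }i,\ W,\ R>0.\tag{S-4}$$

Fix $W$ and put $s=KR$. The table lists $O(d+k)$ surfaces. It suffices to show that the relevant variable lies within distance $s$ of each surface with probability $O(s)$, uniformly in $W$. Below, $\Delta$ denotes the change caused by varying $y$.

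We use a consequence of Fubini's theorem. Suppose that every line parallel to a fixed direction meets a Borel set in length at most $t$. Then that set has probability at most $\kappa t$, where $\kappa$ is the density bound times the largest $(d-1)$-volume of a projection of the support. For the uniform law on a ball of radius $\sigma$, the formula for the volume of a ball gives $\kappa\le\sqrt d/\sigma$.

**Surfaces $u_l=\tau$.** Increase coordinate $l$ of $y$ by $t>0$. Taking the inner product of $\Delta y=\Delta u+W\Delta h$ with $\Delta e$ gives

$$t\,\Delta e_l=\langle\Delta e,\Delta u\rangle+\langle\Delta z,\Delta h\rangle\ge\mu\|\Delta h\|^2.$$

If $\|\Delta h\|\le t/(2B)$, then $\Delta u_l\ge t-B\|\Delta h\|\ge t/2$. Otherwise $\Delta e_l\ge\mu t/(4B^2)>0$. Since $Q$ acts coordinatewise through nondecreasing 1-Lipschitz functions, we then have $\Delta u_l\ge\Delta e_l$.

In both cases $\Delta u_l\ge t/(2K)$. Hence $\Pr\{|u_l-\tau|\le s\}\le4\kappa Ks$.

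**Surfaces $z_j=\tau$.** In every row of the table with $\Sigma_P\ne\emptyset$, the function $\bar\phi$ is strongly convex. (This includes $\delta_{\{0\}}$.) We take $\mu$ to be a common modulus of $\bar\varphi$ and $\bar\phi$. By (S-3), $\|\Delta r\|\le\|\Delta e\|/\mu$ and $\|\Delta h\|\le B\|\Delta e\|/\mu$. Since $\Delta y=\Delta e+\Delta r+W\Delta h$, monotonicity gives

$$\|\Delta y\|\le K\|\Delta e\|,\qquad\langle\Delta e,\Delta y\rangle\ge\|\Delta e\|^2\ge\|\Delta y\|^2/K^2.\tag{S-5}$$

For $w_j\neq0$, taking $\Delta y=tw_j/\|w_j\|$ with $t>0$ yields $\Delta z_j\ge t\|w_j\|/K^2$. Therefore

$$\Pr\{|z_j-\tau|\le s\}\le2\kappa K^2s/\|w_j\|.$$

The threshold $\tau=0$ occurs only in (P3), (P4) and (P8), where $\|w_j\|\ge1/(2\sqrt d)$. If $\tau\ne0$ and $s\le|\tau|/2$, the event is empty unless $\|w_j\|\ge|\tau|/(2B)$. If $\tau\neq0$ and $s>|\tau|/2$, its probability is trivially at most $2s/|\tau|$.

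**Surfaces $\|z_A\|=\tau>0$.** These occur only in (P2) and (P6). As before, we may assume $s\le\tau/2$. Let $W_A$ consist of the columns indexed by $A$, and consider

$$\big\{e:\|e\|\le B,\ \big|\|W_A^Te\|-\tau\big|\le s\big\}.$$

Every ray from the origin meets this set in length at most $4Bs/\tau$. By polar integration, its volume is $O(s)$, uniformly in $W$. By (S-5), $y$ is a $K$-Lipschitz function of $e$. The corresponding set of samples thus has volume at most $K^d\,O(s)$, and so has probability $O(s)$.

This proves (S-4). When there are no spherical surfaces, the bounds above have the stated polynomial dependence.

**Uniformity in $W$ and $R$.** Put $t_a=2^a/(\theta_0n)$ for $0\le a\le\lceil\log_2n\rceil$. Choose a $t_0$-net $\mathcal N$ inside the feasible set with $|\mathcal N|\le(3B\theta_0n)^{dk}$.

Fix a net point and an index $a$, and let $X$ count the samples whose margin at that point is at most $2t_a$. By (S-4), $X$ is a sum of independent indicators with mean at most $2\theta_0nt_a$. Since $\mathbb E\exp(X)\le\exp(2\,\mathbb EX)$, Markov's inequality gives

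$$\Pr\{X>4\theta_0nt_a+x\}\le\exp(-x).$$

Take $x=\log\big(|\mathcal N|(1+\lceil\log_2n\rceil)/\beta\big)$. With probability at least $1-\beta$, none of these events occurs.

Now let $W$ be feasible and let $R\le1/\theta_0$. Choose the least $a$ with $t_a\ge R$, so that $t_a\le2R+t_0$. By Lemma 3, a sample with margin at most $R$ at $W$ has margin at most $R+t_0\le2t_a$ at the nearest net point. Hence

$$\#\{i:\operatorname{mar}(y_i,W)\le R\}\le8\theta_0nR+4+x.$$

For $R>1/\theta_0$, this inequality is trivial. Thus (5) holds with $\theta=8\theta_0$ and $\omega=4+x$. ∎

## S-6 Technical Lemmas

**Lemma S-1** (Standard proximal step estimates). *Update (3) satisfies*

$$f(W_{t+1})\le f(W_t)+\|E_t\|\|D_t\|-\tfrac{3L}2\|D_t\|^2,\qquad\mathcal S(W_{t+1})\le3L\|D_t\|+\|E_t\|.$$

*Proof.* Optimality in (3) gives $\xi=-V_t-2LD_t\in\partial\bar\psi(W_{t+1})$. By convexity and Lemma 1,

$$\bar\psi(W_{t+1})\le\bar\psi(W_t)+\langle\xi,D_t\rangle,\qquad g(W_{t+1})\le g(W_t)+\langle\nabla g(W_t),D_t\rangle+\tfrac L2\|D_t\|^2.$$

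Adding these proves the first inequality. The second follows from

$$\nabla g(W_{t+1})+\xi=\nabla g(W_{t+1})-\nabla g(W_t)-E_t-2LD_t.\qquad∎$$

A set *crosses* another set if it intersects that set without containing it.

**Lemma S-2** (Matoušek and Patáková [12, Theorems 1.1 and 1.3]). *Fix $d\ge2$ and $D_0$. There are constants $c,C$ with the following property. Given $N$ distinct points in $\mathbb R^d$ and $v>1$, one can partition the points, in expected time $O(Nv^C)$, into an exceptional set of at most $v^C$ points and $O(v^C)$ parts $Y_{ij}$ with $i\in[d]$. There are numbers $v_1,\dots,v_d\in[v,v^C]$ and connected sets $S_{ij}\supseteq Y_{ij}$ such that:*

1. *$|Y_{ij}|\le N/v_i$ for all $i,j$;*
2. *for each $i$, the zero set of any polynomial of degree at most $D_0$ crosses at most $c\,v_i^{1-1/d}$ of the sets $S_{ij}$.*
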